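# Orthogonal Bootstrap Without Kernels: Sharp Limits on Simulating Input Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Bootstrap (Liu et al., 2024) uses the influence function as a control variate. With $n$ observations and $B$ refits, it simulates the bootstrap mean with mean squared error $O(n^{-2}/B)$ when the statistic has a Lipschitz derivative in a kernel Maximum Mean Discrepancy (MMD). We determine how far this guarantee extends. For a statistic of Hölder smoothness $s>1$ in an **arbitrary** seminorm, under a moment condition, the error is $O(n^{-\gamma}/B)$, where

$$\gamma=1+\frac{2(s-1)^2}{s}\quad(1<s\le2),\qquad \gamma=s\quad(s\ge2).$$

For $s>2$ the control variate is the Taylor polynomial. For total variation and $B\le c_sn$, we prove a matching lower bound for every procedure that uses only the derivatives at the data and refits on $B$ independent resamples. For $1<s<2$, evaluating the influence function at one extra resample improves the error to $O(n^{-s}/B)$. In total variation, for large $n$ and $2\le B\le n$, no adaptive procedure with $B$ local queries beats this by more than a power of $\log B$. All these rates hold for the bootstrap variance with an extra factor $1/n$.

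## 1 Introduction

Bootstrap quantifies input uncertainty by refitting a statistic $\phi$ on resamples $\hat F^*$ of the empirical distribution $\hat F$. Refits are expensive, so one wants a small simulation error from few of them. Liu, Blanchet, Ying and Lu (2024) treat the linear part of $\phi$ in closed form and simulate only the remainder. They assume that $\phi$ has a Lipschitz derivative in an MMD. The remainder is then $O(\|\hat F^*-\hat F\|^2)$, which is $O_p(1/n)$ because the norm is Hilbertian.

The kernel assumption is restrictive. Even the Mann–Whitney statistic satisfies it for no choice of kernels (Section 5). Smoothness in total variation is easier to check, and is implied by smoothness in any MMD with a bounded kernel. However, a typical resample omits a constant fraction of the data. Its total variation distance from $\hat F$ does not tend to zero, so the usual Taylor bound gives no decay.

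We show that the remainder is small nonetheless. For $s\ge2$ it has the Hilbert-space order in every norm. For $s<2$ the norm matters, and the exponent drops from $s$ to $1+2(s-1)^2/s$. No post-processing of the quantities computed by Orthogonal Bootstrap avoids this loss in the worst case. The cause is a systematic difference between the influence function at $\hat F$ and at a typical resample. Computing it at a resample removes the loss.

### 1.1 Related Work

Control variates for the bootstrap go back at least to Davison, Hinkley and Schechtman (1986) and Efron (1990). Hesterberg (1995) linearizes away from $\hat F$ to improve tail estimates. The closest guarantees to ours are those of Liu et al. (2024), which cover $s=2$ in an MMD and give lower bounds only for Standard Bootstrap. Blanchet et al. (2023) prove minimax results for control variates on finite-dimensional Sobolev classes.

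For smooth functionals on Banach spaces, Koltchinskii and Li (2023) bound Taylor remainders by moments of the norm of the estimation error. See also Chang and Kuchibhotla (2026) on debiasing in Banach spaces. Our bound involves only the norm of a single observation.

In the mean-field literature, Chassagneux, Szpruch and Tse (2022) expand the bias of functionals of empirical measures. Jourdain and Tse (2021) prove a central limit theorem when the derivative is Hölder in total variation with exponent above $1/2$ and satisfies further regularity conditions. We borrow their device of adding one draw at a time. Szpruch and Tse (2021) obtain variance $O(n^{-2})$ for an antithetic combination of first-order remainders, using four linear functional derivatives. Theorem 2.2 gives this rate from two bounded derivatives, uniformly over finitely supported laws.

Several of our tools are classical. We use martingale concentration in normed spaces (Yurinskii, 1974), finite differences in the manner of the Landau–Kolmogorov inequalities, and the cosine-squared prior familiar from the van Trees inequality. Theorem 4.2 applies the method of Bakhvalov (1959). Proposition 5.1 applies the triangular truncation argument of Kwapień and Pełczyński (1970).

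### 1.2 Contribution

- We bound the Taylor remainder of a resampled statistic for every $s>1$, with constants that depend neither on the seminorm nor on the dimension.
- For total variation and $B\le cn$, we find the minimax simulation error, up to constants, among procedures using derivatives at the data and $B$ independent refits. Orthogonal Bootstrap, with the Taylor polynomial as control variate, attains it.
- For $1<s<2$, we show that one influence function at a resample gains a power of $n$. In total variation, the resulting rate is optimal up to logarithms among adaptive procedures with $B\le n$ local queries.

### 1.3 Organization of the Paper

Sections 2 and 3 treat debiasing and variance estimation. Section 4 gives the faster procedure, and Section 5 gives two examples. Complete proofs are in the appendix.

### 1.4 Notation

We condition on the data. The symbols $\mathbb E_*$, $\mathrm{Var}_*$ and $\|\cdot\|_{L^p}$ refer to simulation randomness, and $Y^\circ=Y-\mathbb E_*Y$. Distributions on the data are identified with weight vectors. We write $|y|_q$ for the $\ell_q$ norm, so $|\cdot|_1$ is the total variation norm.

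For independent draws $X_i^*$ from $\hat F$ and a seminorm $\|\cdot\|$ on zero-sum vectors, put

$$\xi_i=\delta_{X_i^*}-\hat F,\qquad Z=\hat F^*-\hat F=\frac1n\sum_{i=1}^n\xi_i,\qquad \sigma_q=(\mathbb E_*\|\xi_1\|^q)^{1/q}.$$

The replications are independent copies $Z^1,\dots,Z^B$ of $Z$, with refits $\phi^b=\phi(\hat F+Z^b)$. For $s>1$ set

$$k=\lceil s\rceil-1,\qquad \alpha=s-k\in(0,1],\qquad r=\min(s,2),\qquad \rho=n^{-(1-1/r)}.$$

Then $\rho\ge n^{-1/2}$, and the exponent in the abstract satisfies $n^{-\gamma/2}=\rho^{s-1}n^{-1/2}$. Constants $c,C>0$ depend only on $s$, and on $p$ where it appears. Inside a multilinear form, $v^j$ denotes $j$ copies of $v$.

## 2 Debiasing via Orthogonal Bootstrap in an Arbitrary Norm

The ideal debiased estimate is $2\phi(\hat F)-M$, where $M=\mathbb E_*\phi(\hat F^*)$. For a known function $U$, an unbiased estimate of $M$ is

$$\hat M_U=\mathbb E_*U(Z)+\frac1B\sum_{b=1}^B\big(\phi^b-U(Z^b)\big).$$

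We take $U$ to be the Taylor polynomial $T(y)=\sum_{j=1}^kD^j\phi(\hat F)[y^j]/j!$. For $s\le2$ this is exactly Orthogonal Bootstrap. For $s>2$ it is the higher-order version. The moments of $T(Z)$ require no refits, and we do not count arithmetic cost.

### 2.1 Provable Improvement Without a Kernel

**Assumption 2.1.** The functional $\phi$ is $C^k$ on the simplex of distributions on the data. For all $G,G'$ in the simplex and all zero-sum vectors $v_l$,

$$\big|(D^k\phi(G)-D^k\phi(G'))[v_1,\dots,v_k]\big|\le L\|G-G'\|^\alpha\prod_l\|v_l\|,$$

and $|D^j\phi(\hat F)[v_1,\dots,v_j]|\le L\prod_l\|v_l\|$ for $1\le j\le k$.

Write $\bar L=L(1+\sigma_{4s})^s$. In total variation $\sigma_q\le2$, so $\bar L\le3^sL$.

**Theorem 2.2.** Under Assumption 2.1, the remainder $R=\phi(\hat F+Z)-\phi(\hat F)-T(Z)$ satisfies, for every $p\ge2$,

$$|\mathbb E_*R|\le CL\sigma_{ps}^s\,\rho^s,\qquad \|R^\circ\|_{L^p}\le CL\sigma_{ps}^s\,n^{-\gamma/2}.$$

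Consequently $\mathbb E_*(\hat M_T-M)^2\le C\bar L^2n^{-\gamma}/B$.

The proof is in Appendix B.1. The idea for $s\le2$ is as follows. Adding one draw at a time shows that resampling changes the mean of any $s$-smooth function by $O(n^{-\alpha})$. Applying this to a difference quotient with step $t$ shows that the mean of the influence function changes by $O(t^\alpha+n^{-\alpha}/t)$. The best step is $t=\rho$, and an error $\rho^\alpha$ in the influence function contributes variance $\rho^{2\alpha}/n$.

**Remark 2.3.** Our upper bounds hold with $\hat F$ replaced by any finitely supported law. They therefore cover $m$ inputs of common sample size $n$: independent resamples are the marginals of $n$ draws from $\hat F_1\otimes\cdots\otimes\hat F_m$. The assumptions of Liu et al. (2024) give Assumption 2.1 with $s=2$ and $\bar L=O_p(1)$.

### 2.2 A Matching Lower Bound

Suppose the $n$ data points are distinct. Let $\mathcal C^s$ be the class of functionals satisfying Assumption 2.1 in total variation with $L=1$.

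A *local query* at $G$ returns the germ of $\phi$ at $G$, hence its value and all derivatives that exist there. A *standard procedure* is any measurable, possibly randomized, function of a local query at $\hat F$ and the pairs $(Z^b,\phi^b)_{b\le B}$. Examples are Standard Bootstrap, infinitesimal jackknives of any order, Orthogonal Bootstrap, and regression adjustments of these.

**Theorem 2.4.** Let $s>1$ and $1\le B\le cn$. Then

$$c\,\frac{n^{-\gamma}}B\le\inf_{\hat M\ \mathrm{standard}}\ \sup_{\phi\in\mathcal C^s}\mathbb E_*(\hat M-M)^2\le C\,\frac{n^{-\gamma}}B.$$

The upper bound follows from Theorem 2.2, and the lower bound is proved in Appendix B.3. The hard functionals vanish near $\hat F$ and acquire an unknown slope of size $\rho^{s-1}$ where the resamples lie. With $B\le cn$ refits, a change of level can be hidden by a change of slope.

## 3 Variance Estimation via Orthogonal Bootstrap in an Arbitrary Norm

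Let $V=\mathrm{Var}_*\phi(\hat F^*)$ and $B\ge2$. Writing $\widehat{\mathrm{Var}}$ for the unbiased sample variance over $b$, define

$$\hat V_U=\mathrm{Var}_*U(Z)+\widehat{\mathrm{Var}}(\phi^b)-\widehat{\mathrm{Var}}\big(U(Z^b)\big).$$

For $s\le2$ and $U=T$, this is the estimator of Liu et al. (2024) with divisor $B-1$ in place of $B$.

**Theorem 3.1.** Under Assumption 2.1, $\mathbb E_*(\hat V_T-V)^2\le C\bar L^4n^{-1-\gamma}/B$. Conversely, for distinct data and $2\le B\le cn$,

$$\inf_{\hat V\ \mathrm{standard}}\ \sup_{\phi\in\mathcal C^s}\mathbb E_*(\hat V-V)^2\ge c\,\frac{n^{-1-\gamma}}B.$$

The two parts are proved in Appendices B.2 and B.3.

**Remark 3.2.** Liu et al. aim for simulation errors $O(n^{-2})$ for $M$ and $O(n^{-3})$ for $V$. On $\mathcal C^s$, a standard procedure can reach these targets with $O(1)$ refits if and only if $s\ge2$. For $1<s<2$, order $n^{2-\gamma}$ refits are necessary and sufficient.

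## 4 Recentered Orthogonal Bootstrap

For $1<s<2$ we have $\gamma<s$. The following change restores the exponent $s$.

**Algorithm 1 (Recentered Orthogonal Bootstrap).**

1. Draw a pilot resample $\hat F+Z^0$ and compute the influence function there. Set $U(y)=D\phi(\hat F+Z^0)[y]$.
2. Draw $B$ further independent resamples and refit on each.
3. Return $\hat M_U$ and $\hat V_U$, computing the moments of $U(Z)$ with $Z^0$ fixed.

Since $U$ is linear, these moments have the usual closed forms.

**Theorem 4.1.** Under Assumption 2.1 with $1<s\le2$ and $B\ge2$, both outputs are unbiased, and

$$\mathbb E_*(\hat M_U-M)^2\le C\bar L^2\frac{n^{-s}}B,\qquad \mathbb E_*(\hat V_U-V)^2\le C\bar L^4\frac{n^{-1-s}}B.$$

**Theorem 4.2.** Let $s>1$, $n\ge C$ and $2\le B\le n$, with distinct data. Consider any randomized procedure that makes a local query at $\hat F$ and at $B$ adaptively chosen points of the simplex. Its worst-case mean squared error on $\mathcal C^s$ is at least

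$$\frac{c\,n^{-s}}{B(\log B)^{3s}}\quad\text{for }M,\qquad \frac{c\,n^{-1-s}}{B(\log B)^{3s}}\quad\text{for }V.$$

The proofs are in Appendices B.2 and B.4.

**Remark 4.3.** At $s=3/2$, the targets of Remark 3.2 cost order $n^{2/3}$ refits for the best standard procedure and $O(n^{1/2})$ for Algorithm 1. Balanced and antithetic resampling are not standard procedures, but Theorem 4.2 applies to them.

## 5 Examples

### 5.1 A Statistic That No Kernel Covers

The Mann–Whitney functional $\phi(F_1,F_2)=\iint1\{x<y\}\,dF_1(x)\,dF_2(y)$ is bilinear with a bounded integrand. It therefore satisfies Assumption 2.1 in total variation with $s=2$, as does any $C^{1,1}$ function of finitely many such statistics.

**Proposition 5.1.** There are no kernels on $[0,1]$, with mean embeddings $\mu_1,\mu_2$, and no $h$ with Lipschitz Fréchet derivative, such that the Mann–Whitney functional equals $h(\mu_1F_1,\mu_2F_2)$ for all finitely supported $F_1,F_2$.

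### 5.2 One Statistic with Exponent $\gamma$

The hard functionals in Theorem 2.4 depend on the sample. For Orthogonal Bootstrap itself, one fixed functional suffices. For $1<s<2$ and distributions $G$ on $[-1,1]$, let

$$\bar x(G)=\int x\,dG,\qquad \nu(G)=\Big(|\bar x(G)|^s+\sum_xG(\{x\})^s\Big)^{1/s},\qquad \phi(G)=\bar x(G)\big(1+\nu(G)^{s-1}\big).$$

**Proposition 5.2.** This functional satisfies Assumption 2.1 in total variation with $L\le C$ for every sample. For i.i.d. uniform data, $\mathrm{Var}_*\hat M_T\ge c\,n^{-\gamma}/B$ for all $B$, with probability tending to one.

Both propositions are proved in Appendix B.5.

## 6 Conclusion and Discussion

The rates of Liu et al. (2024) need no kernel. They hold for a Lipschitz derivative in total variation, where they are minimax among standard procedures for $B\le cn$. Their smoothness level $s=2$ is the smallest at which the exponent is the same for every norm. Below it, the influence function should be computed at a resample. We have not closed the logarithmic gap between Theorems 4.1 and 4.2, and our lower bounds concern total variation rather than a fixed kernel.

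## Organization of the Appendix

Appendix A collects estimates for partial sums, a lower-bound lemma, and facts about resamples. Appendix B proves the results of the main text.

## A Preliminaries

### A.1 Adding One Draw at a Time

Let $K$ be the simplex translated by $-\hat F$. It is convex and contains $0$ and every $\xi_i$. Hence $S_i=(\xi_1+\dots+\xi_i)/n$ lies in $(i/n)K$, and $S_n=Z$.

**Lemma A.1.** Let $p\ge2$ and $1\le i\le n$.

(a) For every $f:K\to\mathbb R$, $\ \|f(S_i)^\circ\|_{L^p}\le C\sqrt n\,\|f(S_i)-f(S_{i-1})\|_{L^p}$.

(b) If $|f(y)-f(z)|\le A\|y-z\|^\alpha$ on $K$, then $\|f(S_i)^\circ\|_{L^p}\le CA(\sigma_p/\sqrt n)^\alpha$.

(c) If $|f(z)-f(y)-Df(y)[z-y]|\le A\|z-y\|^\beta$ on $(i/n)K$, then $|\mathbb E_*f(S_i)-f(0)|\le A\sigma_\beta^\beta n^{1-\beta}$.

*Proof.* (a) Let $\mathbb E_j$ integrate out $\xi_j$. By Jensen's inequality, the $j$th Doob martingale difference of $f(S_i)$ has norm at most $\|f(S_i)-\mathbb E_jf(S_i)\|_{L^p}$. By symmetry this does not depend on $j$. For $j=i$ it is at most $2\|f(S_i)-f(S_{i-1})\|_{L^p}$. Apply Burkholder's and Minkowski's inequalities.

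(b) We may assume $\tau=\sigma_p/\sqrt n>0$. The function $\tilde f(y)=\inf_{z\in K}\{f(z)+A\tau^{\alpha-1}\|y-z\|\}$ is $A\tau^{\alpha-1}$-Lipschitz. Since $x^\alpha\le\tau^\alpha+\tau^{\alpha-1}x$, we have $|f-\tilde f|\le A\tau^\alpha$. Apply (a) to $\tilde f$.

(c) Sum the increments, using $\mathbb E_*Df(S_{j-1})[\xi_j]=0$. ∎

### A.2 Hidden Shifts

Let $\Lambda(\omega)=\prod_j\cos^2(\pi\omega_j/2)$ on the cube $[-1,1]^{n+1}$, and $\Lambda=0$ elsewhere. This is a probability density.

**Lemma A.2.** Let $|w|_2\le1/4$. Suppose that $\hat g(\omega+w)=\hat g(\omega)$ and $|g(\omega+w)-g(\omega)|\ge\Delta$ whenever $\omega$ and $\omega+w$ both lie in the cube. Then $\int(\hat g-g)^2\Lambda\ge\Delta^2/8$.

*Proof.* The coordinate scores of $\Lambda$ are independent and centered, with variance $\pi^2$. Thus

$$\int|\Lambda(\cdot+w)-\Lambda|\le\int|\partial_w\Lambda|\le\pi|w|_2<1,$$

so $\int\min\{\Lambda,\Lambda(\cdot+w)\}\ge1/2$. Where this minimum is positive, the squared errors at $\omega$ and $\omega+w$ sum to at least $\Delta^2/2$. Integrating shows that twice the risk is at least $\Delta^2/4$. ∎

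### A.3 Geometry of Resamples

For distinct data, $Z_j=(N_j-1)/n$ with multinomial counts $N_j$. Call a vector *balanced* if it lies in $\{0,\pm1\}^n$ and its entries sum to zero.

We use the following case of Oliveira (2016, Theorem 1.1). Let $W_1,\dots,W_{n'}$ be i.i.d. in $\mathbb R^B$, with $\mathbb EW_1W_1^\top=I$ and $\mathbb E\langle\lambda,W_1\rangle^4\le4|\lambda|_2^4$ for all $\lambda$. There is an absolute constant $C_1$ such that, if $n'\ge C_1(B+\log(2/\delta))$, then $\sum_jW_jW_j^\top\succeq(n'/2)I$ with probability at least $1-\delta$.

**Lemma A.3.**

(a) $\mathbb E_*\langle a,Z\rangle^2\le|a|_2^2/n^2$ for all $a\in\mathbb R^n$. If $e$ is balanced with at least $n/3$ nonzero entries, then $\mathbb E_*|\langle e,Z\rangle|\ge c/\sqrt n$.

(b) $|Z/\rho|_r^r\in[1/4,2]$ with probability at least $1-C/n$.

(c) If $1\le B\le cn$, then with probability at least $1/2$ there is a vector $u$ with $|u|_2^2\le6nB$ and $\langle u,Z^b\rangle=1$ for all $b$.

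(d) If $e$ is balanced, its orthogonal projection $u$ onto the span of $Z^1,\dots,Z^B$ satisfies $|u|_2^2\le4B$ with probability at least $1/2$.

*Proof.* (a) The first bound is the formula for the variance of a sample mean. The second moment of $\langle e,Z\rangle$ is at least $1/(3n)$ and its fourth moment is at most $3/n^2$. Hölder's inequality gives the second bound.

(b) We have $|Z/\rho|_r^r=n^{-1}\sum_j|N_j-1|^r$ and

$$1\{N_j=0\}\le|N_j-1|^r\le(N_j-1)^2.$$

The number of empty cells has mean at least $0.29n$ for $n\ge3$, and variance at most $n$ by the Efron–Stein inequality. The sum $\sum_j(N_j-1)^2$ is twice the number of coinciding pairs of draws. These coincidences are pairwise independent, so the sum has mean $n-1$ and variance at most $2n$. Apply Chebyshev's inequality.

(c) Let $n'=\lfloor n/2\rfloor$, and let $W$ be the $B\times n'$ matrix $(N_j^b-1)$. If the counts were independent Poisson(1) variables, the columns would satisfy Oliveira's hypotheses. The event $WW^\top\succeq(n'/2)I$ would then fail with probability at most $2e^{-n'/(2C_1)}$, provided $B\le n'/(2C_1)$.

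Relative to this Poisson law, one true row has likelihood ratio

$$\frac{\mathbb P\big(\mathrm{Poi}(n-n')=n-\sum_{j\le n'}N_j\big)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C_0$$

by Stirling's formula. The true failure probability is therefore at most $2C_0^Be^{-n'/(2C_1)}$, which is at most $1/2$ for small $c$. On the good event take $u=nW^\top(WW^\top)^{-1}\mathbf 1$, padded with zeros. Then $|u|_2^2\le2n^2B/n'\le6nB$.

(d) The expected projection matrix commutes with permutations, annihilates $\mathbf 1$, and has trace at most $B$. Hence $\mathbb E_*|u|_2^2\le B|e|_2^2/(n-1)\le2B$. Apply Markov's inequality. ∎

## B Proof of Main Results

### B.1 The Remainder in an Arbitrary Norm

*Proof of Theorem 2.2.* Take $L=1$, $\sigma=\sigma_{ps}$ and $h(y)=\phi(\hat F+y)-\phi(\hat F)-T(y)$. Then $h$ and its first $k$ derivatives vanish at $0$, and $D^kh$ is $\alpha$-Hölder with constant $1$.

We claim that for $1\le j\le k$, $0\le i\le n$ and fixed $v_1,\dots,v_j\in K$,

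$$\big\|D^jh(S_i)[v_1,\dots,v_j]\big\|_{L^p}\le C\bar\sigma^s\rho^{s-j},\qquad \bar\sigma=\sigma+\max_l\|v_l\|.\tag{1}$$

Polarization expresses a symmetric form at $(v_1,\dots,v_j)$ through its diagonal values at averages of subsets of the $v_l$. These averages lie in $K$ and have seminorm at most $\max_l\|v_l\|$. So for each $j$ it suffices to treat $v_1=\dots=v_j=v$.

Put $t=\lceil n\rho\rceil/n\in[\rho,2\rho]$ and $n_0=n(1-t)$. If $y\in(1-t)K$, the segment from $y$ to $y+tv$ stays in $K$. Steps 1 and 2 prove (1) for $i\le n_0$.

**Step 1: means of the top derivatives.** Let $q=\min(k,2)$, $1\le l\le q$, and $g(y)=D^{k-q}h(y)[v^{k-q}]$. Choose $c_0,\dots,c_q$ so that $\sum_uc_uP(u/q)=P^{(l)}(0)$ for every polynomial $P$ of degree at most $q$. In particular $\sum_uc_u=0$. On $(1-t)K$ define

$$A(y)=\sum_{u=0}^qc_u\,g(y+utv/q).$$

Taylor's theorem gives

$$\big|A(y)-t^lD^lg(y)[v^l]\big|\le Ct^{q+\alpha}\|v\|^s.\tag{2}$$

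Suppose $q=2$. Since the coefficients sum to zero, $|D^2A(y)[w,w]|\le Ct^\alpha\|v\|^{s-2}\|w\|^2$. Lemma A.1(c) with $\beta=2$, together with $1/n=\rho^2$, yields

$$|\mathbb E_*A(S_i)-A(0)|\le C\bar\sigma^s\rho^{q+\alpha}.\tag{3}$$

Suppose $q=1$. Then $DA$ is $\alpha$-Hölder with constant $C$. Lemma A.1(c) with $\beta=s$ again gives (3), because $n^{1-s}=\rho^{1+\alpha}$.

Use (2) at $0$ and at $S_i$, combine with (3), and divide by $t^l$. With $j=k-q+l$, this gives

$$\big|\mathbb E_*D^jh(S_i)[v^j]\big|\le C\bar\sigma^s\rho^{s-j}.\tag{4}$$

Thus (4) holds for $j=k$, and also for $j=k-1$ when $k\ge2$.

**Step 2: downward induction on $j$.** For $j=k$, Lemma A.1(b) bounds the centered norm by $C\|v\|^k(\sigma/\sqrt n)^\alpha\le C\bar\sigma^s\rho^\alpha$. Together with (4), this proves (1).

Let $1\le j<k$, so that $s>2$ and $\rho^2=1/n$. Assume (1) for all higher orders, and put $f=D^jh(\cdot)[v^j]$. Then

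$$f(S_i)-f(S_{i-1})=\sum_{l=1}^{k-j}\frac{D^{j+l}h(S_{i-1})[v^j,\xi_i^l]}{l!\,n^l}+O\Big(\|v\|^j\big(\|\xi_i\|/n\big)^{s-j}\Big).\tag{5}$$

Condition on $\xi_i$, which is independent of $S_{i-1}$, and apply (1). The $l$th term has $L^p$ norm at most $C\bar\sigma^s\rho^{s-j+l}$. The error term has norm at most $C\bar\sigma^s\rho^{2(s-j)}$.

Since $s-j>1$, the whole increment has norm at most $C\bar\sigma^s\rho^{s-j+1}$. Lemma A.1(a) gives $\|f(S_i)^\circ\|_{L^p}\le C\bar\sigma^s\rho^{s-j}$.

It remains to bound the mean. For $j=k-1$, use (4). For $j\le k-2$ we have $s-j>2$. The term $l=1$ of (5) has mean zero, and all other terms have norm at most $C\bar\sigma^s\rho^{s-j+2}$. Summing at most $n$ increments from $f(0)=0$ gives (4), and completes the induction.

**Step 3: the last draws.** For $i>n_0$, write $S_i=S_{n_0}+tY$, where $Y=(\xi_{n_0+1}+\dots+\xi_i)/(nt)$. Then $Y\in K$ is independent of $S_{n_0}$, and $\mathbb E_*\|Y\|^{ps}\le\sigma^{ps}$. Taylor's theorem gives

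$$D^jh(S_i)[v^j]=\sum_{l=0}^{k-j}\frac{t^l}{l!}D^{j+l}h(S_{n_0})[v^j,Y^l]+O\big(\|v\|^j(t\|Y\|)^{s-j}\big).$$

Conditioning on $Y$ bounds every term by $C\bar\sigma^s\rho^{s-j}$ in $L^p$. Hence (1) holds for all $i\le n$.

**Step 4: the remainder.** If $s>2$, the argument following (5) applies to $j=0\le k-2$ and all $i\le n$. It bounds both $|\mathbb E_*R|$ and $\|R^\circ\|_{L^p}$ by $C\sigma^sn^{-s/2}$.

If $s\le2$, Lemma A.1(c) gives $|\mathbb E_*R|\le\sigma^sn^{1-s}=\sigma^s\rho^s$. By (1), conditionally on $\xi_n$,

$$\|h(S_n)-h(S_{n-1})\|_{L^p}\le C\sigma^s\big(\rho^\alpha/n+n^{-s}\big)\le C\sigma^s\rho^\alpha/n.$$

Lemma A.1(a) gives $\|R^\circ\|_{L^p}\le C\sigma^s\rho^\alpha/\sqrt n$.

Finally, $\mathbb E_*(\hat M_T-M)^2=\mathrm{Var}_*(R)/B$. ∎

### B.2 Upper Bounds for the Variance and for Recentering

*Proof of the upper bound in Theorem 3.1.* Write $\Phi=\phi(\hat F+Z)$ and $E=\Phi-U(Z)$. The random part of $\hat V_U$ is the sample covariance of $E$ and $2\Phi-E$, so $\hat V_U$ is unbiased. A sample covariance is a U-statistic of order two, whose variance is at most $2/B$ times the second moment of its kernel. By Cauchy–Schwarz,

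$$\mathbb E_*(\hat V_U-V)^2\le\frac CB\|E^\circ\|_{L^4}^2\big(\|\Phi^\circ\|_{L^4}^2+\|E^\circ\|_{L^4}^2\big).\tag{6}$$

Assumption 2.1 implies $|D\phi(\hat F+y)[w]|\le CL(1+\|y\|)^{s-1}\|w\|$. Hence

$$|\phi(\hat F+S_n)-\phi(\hat F+S_{n-1})|\le\frac{CL}n\big(1+\|S_{n-1}\|+\|\xi_n\|\big)^s.$$

The right side has $L^4$ norm at most $C\bar L/n$, so $\|\Phi^\circ\|_{L^4}\le C\bar L/\sqrt n$ by Lemma A.1(a). For $U=T$, insert Theorem 2.2 with $p=4$ in (6), and use $\gamma\ge1$. ∎

*Proof of Theorem 4.1.* Both estimators are unbiased given $Z^0$. Let $\xi_i^0$ and $S_i^0$ be the draws and partial sums of the pilot. For $f=\phi(\hat F+\cdot)-U$, the increment $f(S_n)-f(S_{n-1})$ equals

$$\frac1n\big(D\phi(\hat F+S_{n-1})-D\phi(\hat F+S^0_{n-1})\big)[\xi_n]+O\Big(Ln^{-s}\big(\|\xi_n\|^s+\|\xi_n^0\|^\alpha\|\xi_n\|\big)\Big).$$

Given $\xi_n$, the two directional derivatives have the same law, so their means cancel. Lemma A.1(b) bounds their difference by $CL\|\xi_n\|(\sigma_4/\sqrt n)^\alpha$ in conditional $L^4$. The increment therefore has $L^4$ norm at most $C\bar Ln^{-1-\alpha/2}$.

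Apply Lemma A.1(a) given $Z^0$, and integrate fourth powers over $Z^0$:

$$\big\|E-\mathbb E_*(E\mid Z^0)\big\|_{L^4}\le C\bar Ln^{-s/2}.$$

The bound for $\hat M_U$ follows directly. For $\hat V_U$, use (6) given $Z^0$ and take expectations. ∎

### B.3 Lower Bounds for Standard Procedures

Let $\psi=\arctan$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/4,2]$, and supported in $[1/8,3]$. For $a\in[-2,2]^n$ and $\theta\in\mathbb R$, set

$$Q(y)=\chi\big(|y/\rho|_r^r\big),\qquad h_{a,\theta}(y)=\rho^s\,\psi\big(\theta+\langle a,y\rangle/\rho\big)\,Q(y).$$

**Lemma B.1.** Each $h_{a,\theta}$ vanishes near $0$, and $D^kh_{a,\theta}$ is $\alpha$-Hölder in $\ell_1$ with constant $C$.

*Proof.* The first claim is clear. The Hölder constant is unchanged by the scaling, so take $\rho=1$. Since $|\langle a,v\rangle|\le2|v|_1$, the factor containing $\psi$ has bounded derivatives of every order. By Leibniz's rule, it suffices to show that $Q$ has bounded derivatives up to order $k$ and that $D^kQ$ is $\alpha$-Hölder.

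If $s\ge2$, every derivative of $\chi(|y|_2^2)$ is bounded with respect to $\ell_2$ independently of $n$, and hence with respect to $\ell_1$. Bounds on orders $k$ and $k+1$ give the Hölder condition.

If $s<2$, then $\partial_jQ=s\chi'(|y|_s^s)|y_j|^\alpha\operatorname{sgn}y_j$. This is uniformly bounded, which handles pairs with $|y-y'|_1>1$. For $|y-y'|_1\le1$, either both gradients vanish or both points lie in $\{|\cdot|_s\le4\}$. On that set $|\cdot|_s^s$ is $C$-Lipschitz in $\ell_1$, and $|y_j|^\alpha\operatorname{sgn}y_j$ is bounded and $\alpha$-Hölder. ∎

The functionals below therefore belong to $\mathcal C^s$ after multiplication by a constant, which we suppress. Draw $\omega=(a,\theta)$ from $\Lambda$, and condition on the resamples and on the procedure's random seed. It suffices to bound the resulting Bayes risk from below on an event of probability at least $1/2$. Note that $1\le B\le cn$ forces $n$ to be large when $c$ is small. Below, $Z$ is a fresh resample used to define the target, and $Q=Q(Z)$.

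*Proof of the lower bound in Theorem 2.4.* Take $\phi_\omega(\hat F+y)=h_{a,\theta}(y)$, and let $u$ be as in Lemma A.3(c). Moving $\omega$ in the direction $(-\rho u,1)$ preserves every $\theta+\langle a,Z^b\rangle/\rho$. It therefore preserves everything the procedure sees.

Put $\zeta=\theta+\langle a,Z\rangle/\rho$. On the cube $\mathbb E_*\zeta^2\le4$, by Lemma A.3(a) and $\rho\ge n^{-1/2}$. Jensen's inequality gives $\mathbb E_*\psi'(\zeta)\ge1/5$. By Lemma A.3(a,b), the derivative of $M$ in this direction is

$$\rho^s\,\mathbb E_*\big[\psi'(\zeta)Q\,(1-\langle u,Z\rangle)\big]\ge\rho^s\Big(\frac15-\frac Cn-\sqrt{\frac{6B}n}\Big)\ge\frac{\rho^s}{10}.$$

Take $w=\delta(-\rho u,1)$ with $\delta=1/(16\rho\sqrt{nB})$. Then $|w|_2\le1/4$. Since the cube is convex, Lemma A.2 applies with $\Delta=\delta\rho^s/10$. The risk is at least $c\rho^{2s-2}/(nB)=cn^{-\gamma}/B$. ∎

*Proof of the lower bound in Theorem 3.1.* Fix a balanced $e$ with at most one zero entry, and take

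$$\phi_\omega(\hat F+y)=\langle e,y\rangle+h_{a+\theta e,\,0}(y).$$

Let $u$ be as in Lemma A.3(d). Moving $\omega$ in the direction $(-u,1)$ moves $a+\theta e$ in the direction $e-u$. This vector is orthogonal to every $Z^b$, so the observations are again unchanged.

Write $\ell=\langle e,Z\rangle$, $\zeta=\langle a+\theta e,Z\rangle/\rho$ and $H=\rho^s\psi(\zeta)Q$. Dots denote derivatives in the chosen direction. Then

$$\dot H=\rho^{s-1}\psi'(\zeta)Q\,\langle e-u,Z\rangle,\qquad \tfrac12\dot V=\mathbb E_*[\ell\dot H]+\mathrm{Cov}_*(H,\dot H).$$

On the cube $\mathbb E_*\zeta^2\le4$. Lemma A.3(a,b) gives $\mathbb E_*[Q|\ell|]\ge c/\sqrt n-C/n$. By Cauchy–Schwarz and $Q\ge Q^2$,

$$\mathbb E_*[\psi'(\zeta)Q\ell^2]\ge\frac{(\mathbb E_*[Q|\ell|])^2}{\mathbb E_*(1+\zeta^2)}\ge\frac{c_1}n$$

for an absolute constant $c_1>0$. Lemma A.3(a), with $|\psi(x)|\le|x|$ and $|e-u|_2\le\sqrt n$, also gives

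$$\mathbb E_*|\ell\langle u,Z\rangle|\le\frac2n\sqrt{\frac Bn},\qquad |\mathrm{Cov}_*(H,\dot H)|\le\frac{2\rho^{2s-2}}n.$$

Therefore

$$\tfrac12\dot V\ge\frac{\rho^{s-1}}n\Big(c_1-2\sqrt{B/n}-2\rho^{s-1}\Big)\ge\frac{c_1\rho^{s-1}}{2n}.$$

Apply Lemma A.2 with $w=(-u,1)/(12\sqrt B)$. The risk is at least $c\rho^{2s-2}/(n^2B)=cn^{-1-\gamma}/B$. ∎

### B.4 Lower Bound for Adaptive Procedures

*Proof of Theorem 4.2.* Let $d=\lceil\log_2(2B)\rceil$ and $J=2^d\in[2B,4B)$. Choose balanced vectors $e_1,\dots,e_d$ with disjoint supports, the first of size at least $n/3$ and the others of size at least $n/(3d)$. Put $\ell_j(y)=\langle e_j,y\rangle$ and $\tau=c_0d^{-3/2}n^{-1/2}$.

Let $\eta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. For $\varepsilon\in\{\pm1\}^d$ and independent uniform signs $\omega_\varepsilon$, define

$$g_\varepsilon(y)=\tau^s\prod_{j=1}^d\eta\big(\varepsilon_j\ell_j(y)/\tau\big),\qquad h_\omega=\sum_\varepsilon\omega_\varepsilon g_\varepsilon.$$

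The closed supports of the $g_\varepsilon$ are disjoint and avoid $0$. The map $y\mapsto(\ell_j(y))_j$ is an $\ell_1$ contraction, and the norm of a multilinear form on $\ell_1$ is its largest absolute entry. Hence $D^jh_\omega$ has norm at most $C\tau^{s-j}$ for $j=k,k+1$. So $h_\omega$ and $\ell_1+h_\omega$ lie in a constant multiple of $\mathcal C^s$.

The Berry–Esseen theorem gives

$$\sum_j\mathbb P(|\ell_j(Z)|<\tau)\le Cd\big(\tau\sqrt{nd}+\sqrt{d/n}\big).$$

This is as small as we wish if $c_0$ is small and $n$ is large. Outside these events, $\sum_\varepsilon g_\varepsilon(Z)=\tau^s$.

A permutation exchanging the positive and negative entries of $e_j$ preserves the law of $Z$ and flips only $\ell_j$. By this symmetry and Lemma A.3(a), for every $\varepsilon$,

$$\frac{\tau^s}{2J}\le\mathbb E_*g_\varepsilon(Z)\le\frac{\tau^s}J,\qquad \big|\mathbb E_*[\ell_1(Z)g_\varepsilon(Z)]\big|\ge\frac{c\tau^s}{J\sqrt n}.$$

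A local query reveals at most one sign. After $B$ queries, at least $J/2$ signs remain conditionally independent and uniform.

For the functional $h_\omega$, the target is $M=\sum_\varepsilon\omega_\varepsilon\mathbb E_*g_\varepsilon$. Its posterior variance is at least $c\tau^{2s}/J$.

For the functional $\ell_1+h_\omega$, the target is

$$V=\text{const}+2\sum_\varepsilon\omega_\varepsilon\mathbb E_*[\ell_1g_\varepsilon]-\Big(\sum_\varepsilon\omega_\varepsilon\mathbb E_*g_\varepsilon\Big)^2.$$

Every estimate of the middle term has root Bayes risk at least $c\tau^s/\sqrt{nJ}$. The last term has root mean square at most $C\tau^{2s}/J$, which is negligible because $\tau^s\sqrt n\to0$. By the triangle inequality, the Bayes risk for $V$ is at least $c\tau^{2s}/(nJ)$. Substituting $\tau$ and $J$ finishes the proof. ∎

### B.5 Verifying the Examples

*Proof of Proposition 5.1.* Suppose that kernels $\kappa_1,\kappa_2$ and such an $h$ exist, with Lipschitz constant $L$. Since $[0,1]$ is uncountable, the set $\{x:\kappa_1(x,x)+\kappa_2(x,x)\le A\}$ is infinite for some $A$. Choose $x_1<\dots<x_N$ in it.

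Extend $\phi$ bilinearly to signed measures. A small mixed second difference at the uniform distributions on these points gives $|\phi(u,v)|\le L\|\mu_1u\|\|\mu_2v\|$ for zero-sum $u,v$. Thus $\phi(u,v)=\langle\Gamma\mu_1u,\mu_2v\rangle$ for an operator $\Gamma$ of norm at most $L$.

Taking $u=\delta_{x_i}-\delta_{x_N}$ and $v=\delta_{x_j}-\delta_{x_1}$ yields $1\{i<j\}=\langle a_i,b_j\rangle$, with $\|a_i\|\le2L\sqrt A$ and $\|b_j\|\le2\sqrt A$. By Hilbert's inequality, the matrix with entries $1/(j-i)$ off the diagonal and zero on it has operator norm at most $\pi$. Hence

$$\sum_{i<j}\frac1{j-i}=\sum_{i\ne j}\frac{\langle a_i,b_j\rangle}{j-i}\le4\pi LAN.$$

The left side is asymptotic to $N\log N$, a contradiction. ∎

*Proof of Proposition 5.2.* Let $z$ be the vector with coordinate $z_0=\bar x(G)$ followed by the weights of $G$. The map $G\mapsto z$ is linear, with $\ell_1$ operator norm at most $2$. The nonlinear part of $\phi$ is $z_0|z|_s^\alpha$, whose $j$th partial derivative is

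$$1\{j=0\}\,|z|_s^\alpha+\alpha\,\frac{z_0}{|z|_s}\,|z_j|^\alpha\operatorname{sgn}z_j.$$

If $|z'|_s\le|z|_s$, then $|z_j'|\le|z|_s$ and

$$\Big|\frac{z_0}{|z|_s}-\frac{z_0'}{|z'|_s}\Big|\le2\min\Big(1,\frac{|z-z'|_s}{|z|_s}\Big)\le2\Big(\frac{|z-z'|_1}{|z|_s}\Big)^\alpha.$$

So the partial derivatives are uniformly bounded and $\alpha$-Hölder on the simplex, which gives Assumption 2.1.

For uniform data, $\bar x(\hat F)$ and $\bar x(\hat F^*)$ are $O_p(n^{-1/2})=o_p(\rho)$. The atomic sum in $\nu^s$ equals $\rho^s$ at $\hat F$, and equals $\rho^sn^{-1}\sum_jN_j^s$ at $\hat F^*$. Truncation, the Poisson limit and the Efron–Stein inequality give $n^{-1}\sum_jN_j^s\to\mathbb E[\mathrm{Poi}(1)^s]$ in probability. Therefore

$$\frac{\nu(\hat F)^\alpha}{\rho^\alpha}\to1,\qquad \frac{\nu(\hat F^*)^\alpha}{\rho^\alpha}\to\beta:=\big(\mathbb E[\mathrm{Poi}(1)^s]\big)^{\alpha/s},$$

and $\beta>1$ by Jensen's inequality.

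The atomic sum has zero derivative at $\hat F$ in zero-sum directions. Thus $T(Z)=\bar x(Z)\big(1+\rho^\alpha(1+o_p(1))\big)$, and

$$R=(\beta-1)\rho^\alpha\big(\bar x(\hat F)+\bar x(Z)\big)+o_p(n^{-\gamma/2}).$$

Let $R'$ be the remainder for an independent resample. By the bootstrap central limit theorem for the mean, the conditional law of $n^{\gamma/2}(R-R')$ converges in probability to $\mathcal N\big(0,2(\beta-1)^2/3\big)$. Since $\mathrm{Var}_*R=\frac12\mathbb E_*(R-R')^2$, truncating the square gives

$$n^\gamma\,\mathrm{Var}_*R\ge\frac{(\beta-1)^2}3-o_p(1).$$

The claim follows from $\mathrm{Var}_*\hat M_T=\mathrm{Var}_*(R)/B$. ∎
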